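# How many variables does a mean-field model of a sparse random rate network need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network of rate neurons with external and internal noise studied by Klinshov and Franović, on a directed Erdős–Rényi graph of infinite size and large mean degree $n$. We ask how accurately any closed system of $d$ ordinary differential equations can reproduce the mean rate, in the worst case over bounded input currents on a finite time interval. For a noiseless network with an analytic sigmoid gain, an error $o(n^{-k})$ is attainable if and only if $d$ is at least the number of rooted trees with at most $k$ vertices: $1,2,4,8,17,37,\dots$. The lower bound persists under internal noise. It also holds under external noise, for Lipschitz gains that saturate outside an interval. In all these cases the required number of variables grows exponentially with $k$. With external noise, the closure in terms of the mean and the variance has an error of order $n^{-2}$, no model with three variables improves this order, and an explicit model with four variables attains $n^{-3}$.

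## I. Introduction

The collective activity of a large neural population is usually described by a few differential equations for averaged quantities. The classical models retain only the mean activity [1,2], while later ones add variances and correlations [3,4]. One expects that a few further variables will buy a further order of accuracy. For a randomly wired network the natural small parameter is $1/n$, where $n$ is the mean number of connections per unit, and one may ask what each order in $1/n$ costs.

Klinshov and Franović [5] treated an Erdős–Rényi network of rate neurons with external and internal noise. Using a Gaussian closure, they obtained two equations for the mean rate and the rate variance, intended for network sizes $N\gg n\gg1$. These equations contain a correction of order $1/n$ due to the random wiring. Subsequent work has proceeded along two lines. The first constructs further approximate models, such as the three-variable annealed model for Poisson neurons [6], expansions for binary networks [7] and motif closures of arbitrary order [8]. The second gives exact equations for sparse networks, whose unknown is a probability measure on entire trajectories [9,10].

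Much less is known about what cannot be achieved. Dionigi and Keliger [11] proved matching upper and lower error bounds for the first-order mean-field approximation of Markov processes on random graphs. Kiss, Kenah and Rempała [12] characterized the degree distributions for which the pairwise closure of an epidemic model is exact. Both results concern a closure of prescribed form, and do not exclude that other variables would do better.

Here we bound the error of all deterministic models with $d$ variables at once, for the network of Ref. [5]. Without noise, and for analytic sigmoid gains, we find the optimal order of accuracy for every $d$. With noise, under the assumptions on the gain stated in Sec. II, we find it for $d\le5$ and show that it grows only logarithmically with $d$. To our knowledge, no such lower bound was available for this network, even for $d=2$.

Several tools are borrowed. The use of the Borsuk–Ulam theorem comes from the theory of nonlinear widths [13]. The link between state dimension and Lie brackets belongs to realization theory [14], and we use the accessibility argument of Refs. [15,16]. Expansions over rooted trees are familiar from Runge–Kutta methods [17], and tree polynomials with Gaussian limits appear in the analysis of message passing [18,19]. The matching upper bound uses the adjoint method for errors of output functionals [20].

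Section II defines the problem and states the result. In Sec. III we derive closed models for the noisy network. Section IV proves the lower bound, and Sec. V constructs the model that attains it in the absence of noise. Section VI discusses the results and their limitations.

## II. The network and its mean-field models

We study $N$ units whose rates obey

$$
dr_i=[-\lambda r_i+\phi(x_i)]\,dt+\sqrt{g(x_i)}\,dw_i,\qquad x_i=I(t)+\frac{\alpha}{n}\sum_j a_{ij}r_j, \tag{1}
$$

with $r_i(0)=0$, $\lambda>0$ and $\alpha\neq0$. The $w_i$ are independent Wiener processes. The entries $a_{ij}\in\{0,1\}$, $i\ne j$, are independent with mean $n/N$, so the graph is directed. The gain function $\mathcal H$ and the intensities $B$ and $D$ of the external and the internal noise enter through

$$
\phi(x)=\mathbb E\,\mathcal H(x+\sqrt{2B}\zeta),\qquad g(x)=2D+\operatorname{Var}\mathcal H(x+\sqrt{2B}\zeta), \tag{2}
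$$

where $\zeta$ is standard normal. This is the interpretation used for the simulations in Ref. [5], where the noisy gain is replaced by a Gaussian process with the same mean and variance. We distinguish three cases.

- **(0) No noise.** $B=D=0$, and $\mathcal H$ is an analytic sigmoid: real-analytic, monotone, nonconstant, and bounded together with each of its derivatives. The logistic function is an example.
- **(I) Internal noise only.** $B=0$, $D>0$, and $\mathcal H$ is an analytic sigmoid.
- **(E) External noise.** $B>0$, $D\ge0$, and $\mathcal H$ is Lipschitz and nonconstant, with $\mathcal H'=0$ outside a bounded interval. This includes the piecewise cubic gain of Ref. [5].

In each case $\phi$ and $g$ are analytic and bounded together with each of their derivatives. Moreover, $\sqrt g$ is Lipschitz, because $g'^2\le2g\sup|g''|$.

### A. Thermodynamic limit

We let $N\to\infty$ at fixed $n\ge1$ and write $\epsilon=1/n$. The units that influence a given unit then form a random tree, in which every vertex has a Poisson($n$) number of children, its presynaptic units. By a *field* we mean a function $F$ of this tree and its noises. We write $\langle F\rangle$ for its expectation, $\|F\|_q$ for its $L^q$ norm, and $\|F\|=\|F\|_2$. Define

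$$
WF=\epsilon\sum_jF^{(j)},\qquad JF=WF-\langle F\rangle,
$$

where $F^{(j)}$ is $F$ evaluated on the subtree of the $j$th child of the root. These subtrees form a Poisson process. Hence $\langle JF\rangle=0$, and the joint cumulants are [21]

$$
\operatorname{cum}(JF_1,\dots,JF_m)=\epsilon^{m-1}\langle F_1\cdots F_m\rangle,\qquad m\ge2. \tag{3}
$$

Expressing moments through cumulants, one finds for even $q$

$$
\|JF\|=\epsilon^{1/2}\|F\|,\qquad \|JF\|_q\le C_q\epsilon^{1/2}\|F\|_q. \tag{4}
$$

The rate of the root satisfies

$$
dr=[-\lambda r+\phi(x)]\,dt+\sqrt{g(x)}\,dw,\qquad x=X+\alpha Jr, \tag{5}
$$

where $R=\langle r\rangle$ is the mean rate and $X=I+\alpha R$ is the mean input. By (4), Picard iteration in $L^2$ yields a unique solution. Since $\phi$ and $g$ are bounded, its moments are bounded uniformly in $n$ and $I$. One may equally prescribe the signal $X(t)$ in (5). The result is the response to the current $I=X-\alpha R$.

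The population average of (1) converges in mean square to $R(t)$. Limits of this kind are standard [22,23], and the argument here is short. Take two networks that coincide, together with their noises, on the incoming neighborhood of depth $L$ of a unit. Let $e_i$ be the noise-averaged squared difference of the rates. Then $e_i\le C$, and inside the neighborhood $e_i(t)\le C\epsilon^2n_i\sum_ja_{ij}\int_0^te_j\,ds$, where $n_i$ is the in-degree. Iterating $L$ times and averaging over the Poisson tree bounds the discrepancy at the root by $C[C(1+\epsilon)t]^L/L!$. For fixed $L$, the neighborhoods of two given units can be coupled to two independent trees with probability tending to one. Their rates therefore approach independent copies of $r$ in $L^2$, which proves the claim.

### B. Statement of the result

Fix $T>0$ and a compact interval $\mathcal I$ of positive length. Both may be arbitrarily small. A current is *admissible* if it is piecewise continuous on $[0,T]$ with values in $\mathcal I$. A *model with $d$ variables* is any system

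$$
\dot z=\Phi(t,z,I(t)),\qquad z(0)=z_0\in\mathbb R^d,\qquad \hat R=h(t,z), \tag{6}
$$

where $\Phi$ is continuous and locally Lipschitz in $(z,I)$, and the solution exists on $[0,T]$ for all admissible currents. The data $\Phi$, $h$, $z_0$ may depend in any way on $n$ and on the other parameters. The best possible error is

$$
\Delta_d(n)=\inf_{\text{models}}\ \sup_{I}\ \sup_{t\le T}|R(t)-\hat R(t)|.
$$

Let $\nu_k$ be the number of unlabeled rooted trees with at most $k$ vertices. Thus $\nu_1,\nu_2,\ldots=1,2,4,8,17,37,85,\dots$, and $\nu_k$ is of order $k^{-3/2}(2.9557\ldots)^k$ [24].

**Theorem.** *Let $k\ge1$. There are constants $c,C>0$ such that the following holds for all sufficiently large $n$.*

*(a) In all three cases, $\Delta_d(n)\ge c\,n^{-k}$ if $d<\nu_k$. In case (E) this holds for $d<\nu_k+k$. In case (I) with $k\ge2$ it holds for $d<\nu_k+2$.*

*(b) In case (0), $\Delta_d(n)\le Cn^{-k-1}$ if $d\ge\nu_k$.*

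*(c) In all three cases, $\Delta_d(n)\le Cn^{-k-1}$ if $d\ge C_0^k$, where $C_0$ is an absolute constant. Moreover, $\Delta_1\le Cn^{-1}$, $\Delta_2\le Cn^{-2}$ and $\Delta_4\le Cn^{-3}$. In case (I), $\Delta_1\le Cn^{-2}$.*

In case (0), therefore, $\Delta_d$ is exactly of order $n^{-k}$ for $\nu_{k-1}\le d<\nu_k$. Table I lists the exponents for small models.

**TABLE I.** The exponent $k$ for which $\Delta_d(n)$ is exactly of order $n^{-k}$.

| Case | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| (0) No noise | 2 | 3 | 3 | 4 | 4 |
| (I) Internal noise only | 2 | 2 | 2 | 3 | 3 |
| (E) External noise | 1 | 2 | 2 | 3 | 3 |

Below, constants and $O(\cdot)$ terms may depend on $k$ and on the fixed parameters. They never depend on $n$, on $t\le T$, on the input or on the model (6).

### C. Two auxiliary facts

The assumptions on the gain serve to guarantee the following property.

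**Lemma 1.** *In all three cases the functions $1,\phi,\phi',\phi'',\dots$ are linearly independent on every interval. In case (E) they remain so when $g,g',g'',\dots$ are added.*

*Proof.* Suppose that $\pi_1(\partial_x)\phi+\pi_2(\partial_x)g$ is constant on an interval, where $\pi_1,\pi_2$ are polynomials. By analyticity it is constant on $\mathbb R$. If $\pi_2=0$, differentiation and Fourier transformation give $\pi_1(i\omega)\widehat{\phi'}(\omega)=0$. Since $\phi'$ is integrable and not identically zero, $\pi_1=0$.

It remains to exclude $\pi_2\ne0$ in case (E). Let $\gamma$ be the Gaussian density of variance $2B$, so that $\phi=\gamma*\mathcal H$ and $g=2D+\gamma*\mathcal H^2-\phi^2$ are entire. The transforms of $\phi'$ and $(\gamma*\mathcal H^2)'$ are $O(e^{-B\omega^2})$. The relation then forces the transform of $(\phi^2)'$ to be $O(e^{-3B\omega^2/4})$. Fourier inversion gives $|(\phi^2)'(x+iy)|\le Ce^{y^2/(3B)}$, and hence $|\phi(x+iy)|\le C(1+|y|)e^{y^2/(6B)}$. By Cauchy's estimate, $|\phi'(iy)|\le Ce^{y^2/(5B)}$. On the other hand,

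$$
\phi'(iy)=e^{y^2/(4B)}\int e^{iys/(2B)}\gamma(s)\mathcal H'(s)\,ds .
$$

The transform of $\gamma\mathcal H'$ thus has Gaussian decay, so $\gamma\mathcal H'$ agrees almost everywhere with an entire function. Having compact support, it vanishes. This contradicts the assumption that $\mathcal H$ is nonconstant. ∎

Next we assign to each rooted tree $\tau$, with $|\tau|$ vertices, a field $F_\tau$ that depends on the wiring only. For the single vertex $F_\bullet=1$. If the root of $\tau$ carries the subtrees $\tau_1,\dots,\tau_m$, then

$$
F_\tau=JF_{\tau_1}\cdots JF_{\tau_m}. \tag{7}
$$

For example, $J1$ is the relative deviation of the in-degree from $n$, and the two trees with three vertices give $(J1)^2$ and $JJ1$. Products of tree fields are tree fields, and so is $JF_\tau$. By (4) and Hölder's inequality, $\|F_\tau\|_q=O(\epsilon^{(|\tau|-1)/2})$.

**Lemma 2.** *For large $n$ and all real vectors $\theta$,*

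$$
\Big\|\sum_{|\tau|\le k}\theta_\tau F_\tau\Big\|\ge c\,\epsilon^{(k-1)/2}|\theta|. \tag{8}
$$

*Proof.* It suffices to show that the Gram matrix of the fields $\tilde F_\tau=\epsilon^{-(|\tau|-1)/2}F_\tau$, $|\tau|\le k$, has a positive definite limit. This is clear for $k=1$. Assume it for $k$. By (3), the centered variables $\epsilon^{-1/2}J\tilde F_\sigma$, $|\sigma|\le k$, have this Gram matrix as their covariance, and their higher cumulants tend to zero. Their moments therefore converge to those of a nondegenerate Gaussian vector. The fields $\tilde F_\tau$ with $|\tau|\le k+1$ are distinct monomials in these variables, and distinct monomials in a nondegenerate Gaussian vector are linearly independent. ∎

## III. Derivation of closed models

We denote the Taylor coefficients of $\phi(X+\alpha y)$ and $g(X+\alpha y)$ by

$$
u_m(X)=\frac{\alpha^m\phi^{(m)}(X)}{m!},\qquad v_m(X)=\frac{\alpha^mg^{(m)}(X)}{m!}.
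$$

### A. Models with at most four variables

Let $S=\langle r^2\rangle-R^2$ and $M=R^2+S$. Itô's formula gives

$$
\dot R=-\lambda R+\langle\phi(x)\rangle,\qquad \dot S=-2\lambda S+\langle g(x)\rangle+2\langle(r-R)\phi(x)\rangle. \tag{9}
$$

Write $r-R=\rho+\chi$, where

$$
\rho(t)=\int_0^te^{-\lambda(t-s)}\big[\phi(x)-\langle\phi(x)\rangle\big]ds,\qquad \chi(t)=\int_0^te^{-\lambda(t-s)}\sqrt{g(x)}\,dw. \tag{10}
$$

By (4), $\|\rho\|_q=O(\epsilon^{1/2})$. The root does not influence its own input. Hence, given the tree and the noises of all other units, $\chi$ is a centered Gaussian process. Its conditional variance $V(t)$ differs from $\langle V\rangle$ by $O(\epsilon^{1/2})$ in $L^2$. Consequently $\langle(r-R)^3\rangle=\langle\rho^3\rangle+3\langle\rho V\rangle=O(\epsilon)$, and for $s\le t$

$$
\langle r(t)r(s)\rangle=R(t)R(s)+e^{-\lambda(t-s)}S(s)+O(\epsilon).
$$

By (3), the second and third moments of $Jr$ are $\epsilon M$ and $\epsilon^2\langle r^3\rangle$. The fourth is $3\epsilon^2M^2+O(\epsilon^3)$, and the fifth and sixth are $O(\epsilon^3)$. Joint moments of orders three and four at two times are $O(\epsilon^2)$, so that

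$$
\operatorname{Cov}\big[\phi(x(t)),\phi(x(s))\big]=\epsilon\,u_1(X(t))\,u_1(X(s))\,\langle r(t)r(s)\rangle+O(\epsilon^2).
$$

Integrating against $e^{-\lambda(t-s)}$ gives $\langle(r-R)\phi(x)\rangle=\epsilon u_1(RP+Q)+O(\epsilon^2)$. Here $P$ and $Q$ vanish at $t=0$ and are defined by the last two equations of the system

$$
\begin{aligned}
\dot R&=-\lambda R+u_0+\epsilon u_2M+\epsilon^2\big[u_3(R^3+3RS)+3u_4M^2\big],\\
\dot S&=-2\lambda S+v_0+\epsilon\big[v_2M+2u_1(RP+Q)\big],\\
\dot P&=-\lambda P+u_1R,\\
\dot Q&=-2\lambda Q+u_1S.
\end{aligned} \tag{11}
$$

All coefficients are taken at $X=I+\alpha R$. Taylor expansion of (9) shows that the true moments satisfy the first equation up to $O(\epsilon^3)$ and the second up to $O(\epsilon^2)$.

Now regard (11) as a model, and measure its deviation from the true quantities by

$$
e=|\delta R|+\epsilon|\delta S|+\epsilon^2(|\delta P|+|\delta Q|).
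$$

As long as each deviation is at most one, $\dot e\le Ce+C\epsilon^3$. Gronwall's inequality gives $e=O(\epsilon^3)$, which for large $n$ keeps the deviations below one on $[0,T]$. Thus $\Delta_4=O(\epsilon^3)$.

The same argument with $e=|\delta R|+\epsilon|\delta S|$ gives the error $O(\epsilon^2)$ for

$$
\dot R=-\lambda R+u_0+\epsilon u_2(R^2+S),\qquad \dot S=-2\lambda S+v_0, \tag{12}
$$

and with $e=|\delta R|$ it gives the error $O(\epsilon)$ for $\dot R=-\lambda R+u_0$. System (12) corresponds to the model of Ref. [5] in the present limit. That model replaces $u_0,u_2,v_0$ by their approximations for small $B$, and adds to $\dot S$ terms of order $\epsilon$, which change $R$ by $O(\epsilon^2)$. In case (I) we have $v_0=2D$. Then $S$ in (12) is a known function of time, and $\Delta_1=O(\epsilon^2)$.

### B. The hierarchy at arbitrary order

A *local monomial* is a formal expression $F=r^aJF_1\cdots JF_l$, where $a,l\ge0$, the $F_i$ are local monomials, and the order of factors is immaterial. An *observable* is a polynomial in $\epsilon$ and in the symbols $\langle F\rangle$, $F\ne1$, all treated as independent indeterminates. We set $\langle1\rangle=1$ and extend $J$ and $\langle\cdot\rangle$ linearly, with observables acting as scalars. The *value* of an observable is obtained by substituting $\epsilon=1/n$ and the field $r(t)$.

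The *degree* of a monomial is its number of symbols $r$. Its *order* is its number of symbols $J$ plus twice the power of $\epsilon$. By (4), a monomial observable of order $o$ has value $O(\epsilon^{o/2})$.

For a combination $G$ of local monomials, let $\partial_G$ be the derivation that sends $r$ to $G$, annihilates $\epsilon$, and commutes with $J$ and $\langle\cdot\rangle$. Put

$$
\mathsf E_m=\partial_{(Jr)^m},
$$

and let $\mathsf N$ multiply each monomial by its degree. To describe the noise, let $\Gamma_m(F,G)$ be symmetric, obey the Leibniz rule in each argument, and satisfy

$$
\Gamma_m(r,r)=(Jr)^m,\quad \Gamma_m(r,JF)=0,\quad \Gamma_m(JF,JG)=\epsilon\big[J\Gamma_m(F,G)+\langle\Gamma_m(F,G)\rangle\big]. \tag{13}
$$

Define $\mathsf D_m$ on local monomials by $\mathsf D_m1=\mathsf D_mr=0$, $\mathsf D_mJF=J\mathsf D_mF$ and

$$
\mathsf D_m(FG)=F\mathsf D_mG+G\mathsf D_mF+\Gamma_m(F,G).
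$$

On observables, $\mathsf D_m$ is the derivation with $\mathsf D_m\langle F\rangle=\langle\mathsf D_mF\rangle$ and $\mathsf D_m\epsilon=0$.

With $g(x)$ in place of $(Jr)^m$, the rules (13) are those of quadratic covariation for (5), because the root and the subtrees of its children are driven by disjoint sets of noises. We apply Itô's formula and expand $\phi(x)$ and $g(x)$ through the power $2k+1$ of $Jr$. The remainders are $O(\epsilon^{k+1})$ in every $L^q$. It follows that the time derivative of the value of an observable $\Psi$ equals the value of $\mathsf A(X)\Psi$, up to $O(\epsilon^{k+1})$, where

$$
\mathsf A(X)=-\lambda\mathsf N+\sum_{m=0}^{2k+1}\big[u_m(X)\mathsf E_m+v_m(X)\mathsf D_m\big]. \tag{14}
$$

The operators $\mathsf E_m$ and $\mathsf D_m$ raise the order by at least $m$. They change the degree by $m-1$ and $m-2$, respectively. Hence they preserve the span of the monomial observables whose degree exceeds the order by at most one. They also act on the quotient $\mathcal V$ of this span by its monomials of order above $2k+1$, whose values are $O(\epsilon^{k+1})$.

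A basis monomial of $\mathcal V$ contains at most $4k+3$ symbols $r$, $J$, $\epsilon$, and each of its averages contains at least one of them. It can therefore be written with $O(k)$ characters from a fixed alphabet, so $\dim\mathcal V\le C_0^k$. From now on all operators act on $\mathcal V$. Neither they nor $\mathcal V$ depend on $n$.

Let $\mathbf m(t)$ be the row vector of the values of the basis monomials. We have shown that $\dot{\mathbf m}=\mathbf m\mathsf A(X)+O(\epsilon^{k+1})$. Therefore

$$
\mathbf m(t)=\mathbf m(0)\mathsf U(t)+O(\epsilon^{k+1}),\qquad \dot{\mathsf U}=\mathsf U\mathsf A(X(t)),\quad \mathsf U(0)=\mathrm{Id}, \tag{15}
$$

and $R(t)=\mathbf m(t)\langle r\rangle$. We call $\mathsf U$ the propagator of the signal $X$.

The matrix $\mathsf A(X)$ is bounded and Lipschitz in $X$. By Gronwall's inequality, the model $\dot z=z\mathsf A(I+\alpha\hat R)$ with $\hat R=z\langle r\rangle$ and $z_0=\mathbf m(0)$ has error $O(\epsilon^{k+1})$. This completes the proof of part (c).

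## IV. Lower bound on the number of variables

The current is the same for all units, yet it can address individual patterns of the wiring. We show that suitable input histories add any small combination of the fields $F_\tau$ to the rates, and that later inputs make each coefficient visible in $R$. A model with too few variables must confuse two such histories.

Let $\mathcal I_0$ be the middle third of $\mathcal I$. Since $|R(t)|\le t\sup|\phi|$, there is $t_0\in(0,T/2]$ such that every piecewise constant signal $X$ with values in $\mathcal I_0$ and duration at most $2t_0$ is produced by an admissible current. By a *step signal* we mean such a signal of duration less than $t_0$. If it takes the values $X_1,\dots,X_l$ for times $s_1,\dots,s_l$, its propagator is $e^{s_1\mathsf A(X_1)}\cdots e^{s_l\mathsf A(X_l)}$.

### A. Directions accessible to the input

Let $\mathfrak g\subset\operatorname{End}(\mathcal V)\oplus\mathbb R$ be the Lie algebra generated by the pairs $(\mathsf A(X),1)$, $X\in\mathcal I_0$. The second component records elapsed time. Call an operator $\mathsf Z$ *accessible* if $(\mathsf Z,0)\in\mathfrak g$.

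Point evaluations span the dual of any finite-dimensional space of functions. By Lemma 1 and (14), each $\mathsf E_m$ with $m\le2k+1$ is therefore a combination $\sum_ic_i\mathsf A(X_i)$ with $\sum_ic_i=0$. In cases (0) and (I) we use here that the $v_m$ are constant. Thus the $\mathsf E_m$ are accessible, and in case (E) so is $\mathsf D_0$.

Put $\mathsf L_\tau=\partial_{F_\tau}$, so that $\mathsf L_\bullet=\mathsf E_0$. Because $F_\tau$ contains no $r$, we have $[\mathsf L_\tau,\partial_G]=\partial_{\mathsf L_\tau G}$. For a tree with root subtrees $\tau_1,\dots,\tau_m$ this gives

$$
[\mathsf L_{\tau_1},[\mathsf L_{\tau_2},\dots[\mathsf L_{\tau_m},\mathsf E_m]\dots]]=m!\,\mathsf L_\tau. \tag{16}
$$

By induction, all $\mathsf L_\tau$ with $|\tau|\le k$ are accessible.

Noise supplies further directions, namely $\mathsf K_0=\mathsf D_0$ and $\mathsf K_{j+1}=[\mathsf K_j,\mathsf E_1]$. In case (E) all of them are accessible. In case (I), $\mathfrak g$ contains $(-\lambda\mathsf N+2D\,\mathsf D_0,1)$, and $\mathsf N$ commutes with $\mathsf E_1$. Hence $\mathsf K_j$ is accessible for $j\ge1$. For $\Theta=(\theta,\vartheta)$ define

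$$
\mathsf Z_\Theta=\sum_{|\tau|\le k}\theta_\tau\mathsf L_\tau+\sum_j\vartheta_j\mathsf K_j. \tag{17}
$$

The index $j$ runs over $0,\dots,k-1$ in case (E), and over $1,2$ in case (I) with $k\ge2$. Otherwise the second sum is absent. The hypothesis of part (a) says that $\Theta$ has more than $d$ components.

### B. Writing and reading

**Lemma 3.** *There are $\eta>0$, $t_*<t_0$, a matrix $\mathsf U_*$ and step signals $X^\Theta$, $|\Theta|\le\eta$, all independent of $n$, such that $X^\Theta$ has duration $t_*$ and propagator $\mathsf U_*e^{\mathsf Z_\Theta}$. The map $\Theta\mapsto X^\Theta$ is continuous in $L^1$.*

*Proof.* We follow Refs. [15,16]. Let $\mathcal G\subset GL(\mathcal V)\times\mathbb R$ be the connected Lie group with algebra $\mathfrak g$, and consider the map

$$
(s_1,\dots,s_l)\mapsto\Big(e^{s_1\mathsf A(X_1)}\cdots e^{s_l\mathsf A(X_l)},\ \sum_is_i\Big)\in\mathcal G.
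$$

Suppose that it embeds an open set of positive durations with sum below $t_0$, and that $l<\dim\mathcal G$. The left-invariant vector fields $(\mathsf A(X),1)$ cannot all be tangent to the image everywhere. Otherwise their brackets, which span $\mathfrak g$, would be tangent too. At a point where one of them is not tangent, appending a short step raises the rank to $l+1$.

Starting from $l=0$, we arrive at a local diffeomorphism onto a neighborhood of some $(\mathsf U_*,t_*)\in\mathcal G$. For small $\Theta$ this neighborhood contains $(\mathsf U_*e^{\mathsf Z_\Theta},t_*)$, and the local inverse supplies the durations. ∎

To read out $\Theta$ we use the observables

$$
\Psi_\sigma=\tfrac12\mathsf L_\sigma\mathsf E_2\langle r\rangle=\langle Jr\,JF_\sigma\rangle\quad(|\sigma|\le k),\qquad \Omega_i=\mathsf E_1^i\mathsf E_2\langle r\rangle\quad(0\le i<k). \tag{18}
$$

The linear span of the propagators of step signals contains every product $\mathsf A(X_1)\cdots\mathsf A(X_l)$, as one sees by differentiating at zero durations. It thus contains every product of the $\mathsf E_m$. By (16), we can fix finitely many step signals $Y$, with propagators $\mathsf U_Y$, such that each observable (18) is a linear combination of the vectors $\mathsf U_Y\langle r\rangle$. The signals and the coefficients are independent of $n$.

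### C. Two histories that the model confuses

Take any model (6) with $d$ variables and error $\Delta$, and put $\delta=\Delta+\epsilon^{k+1}$. Drive it with the current that produces $X^\Theta$. By Gronwall's inequality, applied first to (5) and then to (6), the state $z(t_*)\in\mathbb R^d$ depends continuously on $\Theta$.

The Borsuk–Ulam theorem states that a continuous map from a sphere of dimension at least $d$ to $\mathbb R^d$ identifies two antipodal points. We may therefore fix $\Theta$ with $|\Theta|=\eta$ such that $\Theta$ and $-\Theta$ lead to the same state $z(t_*)$.

For a given $Y$, let $R_\pm$ be the mean rate under the signal $X^{\pm\Theta}$ followed by $Y$, and let $I_\pm$ be the corresponding currents. Let $\tilde R$ be the response to the admissible current that equals $I_-$ before $t_*$ and $I_+$ afterwards. After $t_*$ the model makes the same prediction for $\tilde R$ and $R_+$, so $|\tilde R-R_+|\le2\Delta$ there.

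The mean input belonging to $\tilde R$ consequently equals $X^{-\Theta}$ before $t_*$, and differs from $Y$ by at most $2|\alpha|\Delta$ afterwards. Since $\mathsf A$ is Lipschitz, (15) gives $|\tilde R-R_-|\le C\delta$. Hence $|R_+-R_-|\le C\delta$ at the end of $Y$.

Let $\mathbf m_*$ be the vector of values at time $t_*$ under the signal $X^0$. Using (15) and taking linear combinations over $Y$, we obtain

$$
\big|\mathbf m_*(e^{\mathsf Z_\Theta}-e^{-\mathsf Z_\Theta})\Psi\big|\le C\delta
$$

for each observable $\Psi$ in (18). These observables have degree at most two, and $\mathsf Z_\Theta$ lowers the degree. Thus $\mathsf Z_\Theta^3\Psi=0$, and the difference of exponentials reduces to $2\mathsf Z_\Theta\Psi$. We conclude that, at time $t_*$ under $X^0$,

$$
|\text{value of }\mathsf Z_\Theta\Psi|\le C\delta. \tag{19}
$$

### D. Recovery of the parameters

We now deduce from (19) that $|\Theta|\le C\delta\epsilon^{-k}$. Put $f=\sum_\tau\theta_\tau F_\tau$. The $\mathsf K_j$ lower the degree by two and so annihilate $\Psi_\sigma$. By (3) and (19),

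$$
\epsilon\,|\langle fF_\sigma\rangle|\le C\delta,\qquad|\sigma|\le k. \tag{20}
$$

Multiplying by $|\theta_\sigma|$, summing and applying Lemma 2, we get $\epsilon\|f\|^2\le C\delta|\theta|\le C\delta\epsilon^{-(k-1)/2}\|f\|$. Therefore

$$
\|f\|\le C\delta\epsilon^{-(k+1)/2},\qquad|\theta|\le C\delta\epsilon^{-k}. \tag{21}
$$

To estimate $\vartheta$, note that

$$
\mathsf E_1^l\mathsf E_2\langle r\rangle=\sum_{a=0}^l\binom la\big\langle J^{1+a}r\;J^{1+l-a}r\big\rangle .
$$

By (13), the value of $\mathsf D_0\langle J^ar\,J^br\rangle$ is $\epsilon^a$ if $a=b$ and zero otherwise. On observables of degree two, $\mathsf K_j=\mathsf D_0\mathsf E_1^j$, because $\mathsf E_1$ annihilates those of degree zero. Hence $\mathsf K_j\Omega_i$ has the value $\mu_{i+j}\epsilon^{1+(i+j)/2}$, where

$$
\mu_l=\frac1\pi\int_0^\pi(2\cos s)^l\,ds
$$

equals $\binom l{l/2}$ for even $l$ and vanishes for odd $l$. By (4) and the Cauchy–Schwarz inequality, the value of $\partial_f\Omega_i$ is at most $C\epsilon^{1+i/2}\|f\|$ in modulus. Thus (19) gives

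$$
\Big|\sum_j\mu_{i+j}\epsilon^{j/2}\vartheta_j\Big|\le C\delta\epsilon^{-1-i/2}+C\|f\|,\qquad 0\le i<k. \tag{22}
$$

In case (E), the right side is at most $C\delta\epsilon^{-(k+1)/2}$. The matrix $(\mu_{i+j})_{0\le i,j<k}$ is positive definite, being the moment matrix of a measure with infinite support. Hence $|\vartheta_j|\le C\delta\epsilon^{-(k+1+j)/2}\le C\delta\epsilon^{-k}$.

In case (I) with $k\ge2$, inequality (22) with $i=1$ gives $|\vartheta_1|\le C(\delta\epsilon^{-2}+\epsilon^{-1/2}\|f\|)$. The value of $\mathsf Z_\Theta\Omega_0$ is $2\epsilon^2\vartheta_2+2\epsilon\langle fr\rangle$. By (10), $\langle fr\rangle=R\langle f\rangle+\langle f\rho\rangle$. Here $\epsilon|\langle f\rangle|\le C\delta$ by (20), and $\|\rho\|=O(\epsilon^{1/2})$. So $\vartheta_2$ obeys the same bound as $\vartheta_1$. By (21), both are at most $C\delta\epsilon^{-(k+2)/2}\le C\delta\epsilon^{-k}$ in modulus.

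In every case we have obtained

$$
\eta=|\Theta|\le C(\Delta+\epsilon^{k+1})\,\epsilon^{-k}.
$$

Since $\eta$ and $C$ depend neither on $n$ nor on the model, $\Delta\ge c\epsilon^k$ for large $n$. This proves part (a).

*Remark.* At $B=0$ the gain of Ref. [5], equal to $3x^2-2x^3$ on $(0,1)$, falls outside the three cases. An exponential lower bound still holds if $\mathcal I\subset(0,1)$. For small $t_0$ all mean inputs used above stay in a compact subset of $(0,1)$, where the Taylor estimates behind (15) remain valid. The functions $1,\phi,\phi',\phi''$ are independent and the other coefficients in (14) are constant, so $\mathsf E_0,\mathsf E_1,\mathsf E_2$ are obtained as before. The proof, without $\vartheta$, then applies to the trees with at most two children per vertex. It gives $\Delta_d\ge cn^{-k}$ whenever $d$ is below the number of such trees with at most $k$ vertices.

## V. The optimal model for the noiseless network

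We turn to part (b). Let $\Pi$ be the orthogonal projection in $L^2$ onto the span $V_k$ of the fields $F_\tau$ with $|\tau|\le k$. Consider the Galerkin equation

$$
\frac{d\hat r}{dt}=-\lambda\hat r+\Pi\,\phi(I+\alpha W\hat r),\qquad \hat r(0)=0,\qquad \hat R=\langle\hat r\rangle, \tag{23}
$$

for $\hat r\in V_k$. This is a globally Lipschitz model with $\nu_k$ variables. We first show that it reproduces individual rates up to $O(\epsilon^{k/2})$, and then that the error of the mean is much smaller.

### A. Error of the individual rates

We say that a field $f$, depending on $n$, $I$ and $t$, has an *expansion of length $j$* if

$$
f=\sum_{|\tau|\le j}c_\tau F_\tau+f_1,\qquad c_\tau=O(1),\qquad \|f_1\|_q=O(\epsilon^{j/2})\ \text{for every finite }q .
$$

Trees with more than $j$ vertices can be absorbed into $f_1$. Sums, products and time integrals therefore preserve this property. If $f$ has an expansion of length $j$, then $Jf$ has one of length $j+1$ by (4). By Taylor's formula around $I+\alpha\langle f\rangle$, so do $\phi(I+\alpha Wf)$ and $\phi'(I+\alpha Wf)$.

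The rate $r(t)=\int_0^te^{-\lambda(t-s)}\phi(I+\alpha Wr)\,ds$ is bounded, so it has an expansion of length zero. By induction it has expansions of every length. In particular, $\|r-\Pi r\|=O(\epsilon^{k/2})$. Comparing the equations for $\Pi r$ and $\hat r$, and using $\|W\|\le2$ and Gronwall's inequality, we obtain

$$
\|r-\hat r\|=O(\epsilon^{k/2}).
$$

Thus $\hat r$ differs from the tree sum in the length-$k$ expansion of $r$ by an element of $V_k$ of norm $O(\epsilon^{k/2})$. By Lemma 2, the coefficients of $\hat r$ are bounded. Hence $\hat r$ also has expansions of every length, and the residual $\beta=(1-\Pi)\phi(I+\alpha W\hat r)$ satisfies

$$
\beta\perp V_k,\qquad\|\beta\|=O(\epsilon^{k/2}). \tag{24}
$$

### B. Error of the mean rate

The difference $e=r-\hat r$ obeys

$$
\dot e=-\lambda e+\alpha b\,We+\beta,\qquad b=\int_0^1\phi'\big(I+\alpha W(\hat r+se)\big)\,ds .
$$

The field $b$ is bounded and has expansions of every length. Fix $t_1\le T$ and let $\psi$ solve the adjoint equation

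$$
\psi(t)=e^{-\lambda(t_1-t)}+\alpha\int_t^{t_1}e^{-\lambda(s-t)}\,W^*(b\psi)(s)\,ds . \tag{25}
$$

Then $\|\psi\|=O(1)$, $\psi(t_1)=1$ and $\frac d{dt}\langle\psi e\rangle=\langle\psi\beta\rangle$. Consequently

$$
R(t_1)-\hat R(t_1)=\int_0^{t_1}\langle\psi\beta\rangle\,dt. \tag{26}
$$

Two properties of $W^*$ are needed. First, $W^*h=\langle h\rangle+J^*h$, and $\|J^*\|=\epsilon^{1/2}$ by (4). Second, $W^*$ makes trees smaller. Indeed, by the Mecke formula [21], the value of $W^*F$ at a tree $\mathcal T$ is the expectation of $F$ after a child with subtree $\mathcal T$ has been added to the root. Adding this child increases $JF_\sigma$ by $\epsilon F_\sigma(\mathcal T)$. From (7) we get

$$
W^*F_\tau=\sum_{A\subset\{1,\dots,m\}}\epsilon^{|A|}\Big\langle\prod_{i\notin A}JF_{\tau_i}\Big\rangle\prod_{i\in A}F_{\tau_i}.
$$

This is a combination, with bounded coefficients, of tree fields with at most $\max(|\tau|-1,1)$ vertices.

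We claim that for every $j\ge0$

$$
\psi=\sum_{|\tau|\le\max(j-2,1)}c_\tau F_\tau+\psi_1,\qquad c_\tau=O(1),\qquad\|\psi_1\|=O(\epsilon^{j/2}). \tag{27}
$$

This is clear for $j=0$. Suppose that it holds for $j$. Since $b$ is bounded and has an expansion of length $j$, we can write $b\psi=\sum_{|\tau|\le j}c'_\tau F_\tau+h$ with $c'_\tau=O(1)$ and $\|h\|=O(\epsilon^{j/2})$. The operator $W^*$ maps the sum to trees with at most $\max(j-1,1)$ vertices. It maps $h$ to a bounded constant plus a field of norm $O(\epsilon^{(j+1)/2})$. Substitution into (25) gives (27) for $j+1$.

For $j=k+2$, (27) yields $\|(1-\Pi)\psi\|=O(\epsilon^{k/2+1})$. Together with (24) and (26), this gives $|R-\hat R|=O(\epsilon^{k+1})$. Part (b) follows, and the proof of the theorem is complete.

## VI. Summary and discussion

We have determined how far the second-order mean-field description of Ref. [5] can be improved in the sparse thermodynamic limit. With external noise, and with the coefficients kept exact in $B$, the mean and the variance give the best order of accuracy available to two variables. A third variable cannot improve that order, however it is chosen. The next order needs exactly four variables and is attained by (11). Beyond that, the cost of an error $o(n^{-k})$ grows exponentially with $k$. For a noiseless network with an analytic sigmoid gain it is exactly $\nu_k$, which is also the number of order conditions for a Runge–Kutta method of order $k$.

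The two kinds of noise affect this cost differently. The correction of order $1/n$ requires two variables under external noise, but only one under internal noise. At order $1/n^2$ either kind doubles the number required by the noiseless network.

The exponential growth is due to the wiring being frozen. Suppose that $\phi(x_i)$ and $g(x_i)$ in (1) are replaced by their averages over freshly drawn presynaptic units. In the thermodynamic limit the rates then obey a linear equation with deterministic coefficients. They are Gaussian, and $R$ and $S$ close exactly. With frozen wiring, identity (16) lets a common input store one number in each tree pattern of connections, and a closed model has to remember them all.

Some limitations remain. With noise, the exact number of variables for $k\ge3$ is not determined here, and the lower and upper bounds have different exponential bases. The results concern the worst case over inputs and are asymptotic in $n$. We have not estimated the constants, so small models may still perform well for particular stimuli or at a given $n$. Finally, we have considered only deterministic models and directed graphs. Stochastic models of finite networks, and graphs with reciprocal connections, would require further arguments.
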